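\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\no}{n_{opt}}

\title{A Pathwise Proof of the Oracle Inequalities\\ for Fast Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast balancing stops Tikhonov regularization at the first level where
neighboring solutions agree up to the noise. Bauer gave oracle inequalities
for this rule under deterministic and under Gaussian noise.

We derive both from one inequality that holds for every realization of the
noise. The stochastic theorem then needs only H\"older's inequality and one
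geometric series, and no probability of stopping too early is estimated. The
proof covers every look-ahead and lowers the dependence on the threshold
$\tau$ from $\exp(\tau^2/2)$ to $\tau^2$.
\end{abstract}

\section{Introduction}

Let $A:\mathcal X\to\mathcal Y$ be a compact injective linear operator between
separable real Hilbert spaces of infinite dimension, with singular system
$Au_i=\sigma_iv_i$, $\sigma_1\ge\sigma_2\ge\dots>0$. We want to recover $x$ from
\[
 y^\delta=Ax+\xi ,
\]
where $\xi$ is noise. Fix $q_0>0$ and $0<q<1$, and put $\alpha_n=q_0q^n$ for
$n=0,1,\dots$. The Tikhonov solutions for noisy and for exact data are
\[
 x_n^\delta=A_n^{-1}y^\delta,\qquad x_n=A_n^{-1}Ax,\qquad
 \text{where } A_n^{-1}:=(A^*A+\alpha_n)^{-1}A^* .
\]

The balancing principle \cite{Lep90,MP03,BP05} selects $n$ by comparing
$x_n^\delta$ with all later solutions up to a maximal level. Fast balancing
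\cite{Bau10a} looks only $k$ steps ahead; a deterministic precursor is
\cite{RH08}. The main results of \cite{Bau10a} are a deterministic oracle
inequality (Theorem 4.1 there) and, for $k=1$ and under a decorrelation
assumption, a stochastic one (Theorem 5.7 there). The proof of the latter
combines a tail bound for Gaussian quadratic forms, a super-exponential bound
for the probability of each early stop, a fourth moment estimate and a risk
decomposition into three ranges. The analysis of spectral cut-off in
\cite{Bau10b} follows the same plan. We know of no later proof.

Our observation is that early stopping needs no probability. The stopping
criterion bounds the error by the noise at the next level, and this bound
increases with the level for every realization. All early stops are therefore
dominated by a single random variable. The resulting proofs are self-contained.
The printed stochastic bound contains a denominator that has to be positive.
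We make this condition explicit and show in Remark \ref{rem:sign} that the
printed statement is false without it.

The ingredients have precedents. Lemma \ref{lem:bias} is taken from
\cite{BK08,Bau10a} and is reproved here. Lemma \ref{lem:path} is the usual
saturation argument of a posteriori error estimation (cf.\ \cite{BW85}), and a
version with the noise replaced by its bound occurs in the deterministic proof
of \cite{Bau10a}. Controlling early stops pathwise is customary for the full
Lepskij rule, which compares directly with the oracle level
\cite{Lep90,SV09}. H\"older's inequality with a free exponent is used as in
\cite{BR08,Bau10b}. Our contribution is to carry the pathwise control over to
the local rule.

Section \ref{sec:pre} collects the facts on bias and noise, and Section
\ref{sec:fb} defines the rule and proves the pathwise inequality. Sections
\ref{sec:det} and \ref{sec:sto} deduce the two theorems.

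\section{Prerequisites}\label{sec:pre}

We write $e(n)=\|x_n^\delta-x\|$ for the error, $\beta(n)=\|x_n-x\|$ for the
bias and $\eta(n)=\|x_n^\delta-x_n\|$ for the propagated noise. With
$\xi_i=\langle\xi,v_i\rangle$ and $s_{n,i}=\sigma_i/(\sigma_i^2+\alpha_n)$,
\begin{equation}\label{eq:svd}
 \beta(n)^2=\sum_i\Big(\frac{\alpha_n}{\sigma_i^2+\alpha_n}\Big)^2
 \langle x,u_i\rangle^2,\qquad
 \eta(n)^2=\sum_i s_{n,i}^2\,\xi_i^2 .
\end{equation}
The condition on the solution is that of \cite{BK08,Bau10a}. Put
$F(t)=\sum_{\sigma_i^2\le t}\langle x,u_i\rangle^2$.

\begin{assumption}\label{ass:x}
Either $\|(A^*A)^{-1}x\|<\infty$, or there are $0<\nu<1$ and $\gamma,C,D>0$
with $C^2t^{2\nu}\le F(t)\le D^2t^{2\nu}$ for $0\le t\le\gamma$.
\end{assumption}

\begin{lemma}\label{lem:bias}
Under Assumption \ref{ass:x} there is $0<w_1<1$ such that for all $n$
\begin{equation}\label{eq:w1}
 \beta(n+1)\le w_1\beta(n).
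\end{equation}
\end{lemma}

\begin{proof}
Let $x\ne0$, and set $\nu=1$ in the first case. There are $c,d>0$ with
$F(t)\le dt^{2\nu}$ for all $t>0$ and $\beta(n)^2\ge c\alpha_n^{2\nu}$ for all
$n$. In the first case this follows from $F(t)\le t^2\|(A^*A)^{-1}x\|^2$ and
$\beta(n)\ge\alpha_n\|x\|/(\sigma_1^2+q_0)$. In the second it follows from
$F\le\|x\|^2$, $4\beta(n)^2\ge F(\min\{\alpha_n,\gamma\})$ and $\alpha_n\le q_0$.

Fix $\varepsilon>0$ with $d\varepsilon^{2\nu}\le c/2$. The terms of $\beta(n)^2$
with $\sigma_i^2\le\varepsilon\alpha_n$ sum to at most
$F(\varepsilon\alpha_n)\le\beta(n)^2/2$. Passing to $n+1$ increases no term,
and it multiplies each of the remaining terms by at most $a^2$, where
$a=q(\varepsilon+1)/(\varepsilon+q)<1$. So $w_1^2=(1+a^2)/2$ will do.
\end{proof}

\begin{definition}[Noise Models]
Let $\delta>0$. \emph{Deterministic noise} satisfies $\|\xi\|\le\delta$, and we
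put $\rho(n)=\delta\|A_n^{-1}\|=\delta\sup_is_{n,i}$, so that
$\eta(n)\le\rho(n)$. For \emph{stochastic noise} the $\xi_i$ are independent
$\mathcal N(0,\delta^2)$ variables, and we put
$\rho(n)^2=\E\,\eta(n)^2=\delta^2\sum_is_{n,i}^2$, which is assumed finite.
\end{definition}

Since $s_{n,i}\le s_{n+1,i}\le q^{-1}s_{n,i}$, in both models and for every
realization
\begin{equation}\label{eq:w2}
 \eta(n)\le\eta(n+1),\qquad \rho(n)\le\rho(n+1)\le w_2\,\rho(n),
\end{equation}
with $w_2=q^{-1}$. From now on $w_1<1<w_2$ are any constants for which
\eqref{eq:w1} and \eqref{eq:w2} hold.

\section{Fast Balancing}\label{sec:fb}

\begin{definition}[Optimal Parameter]
The level $\no$ is determined by
\begin{equation}\label{eq:opt}
 \beta(\no)>\rho(\no),\qquad \beta(\no+1)\le\rho(\no+1).
\end{equation}
As in \cite{Bau10a}, we assume that it exists.
\end{definition}

\begin{definition}[Fast Balancing Principle]
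For a look-ahead $k\ge1$ and a threshold $\tau\ge1$ let
\[
 b_k(n)=\max_{n<l\le n+k}\frac{\|x_n^\delta-x_l^\delta\|}{4\rho(l)},\qquad
 n_*=\min\{n: b_k(n)<\tau\}.
\]
\end{definition}

\begin{lemma}[Pathwise Bound]\label{lem:path}
Let Assumption \ref{ass:x} hold and put $Y(n)=4\tau\rho(n)+2\eta(n)$. For every
realization of the noise, $Y$ is nondecreasing and, if $n_*<\infty$,
\begin{equation}\label{eq:path}
 (1-w_1^\kappa)\,e(n_*)\le Y(n_*+\kappa)\qquad(1\le\kappa\le k).
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity follows from \eqref{eq:w2}. Let $n=n_*$ and $l=n+\kappa$. By
\eqref{eq:w1}, $\beta(l)\le w_1^\kappa\beta(n)\le w_1^\kappa e(n)+\eta(n)$.
Since $b_k(n)<\tau$ and $\eta(n)\le\eta(l)$,
\[
 e(n)\le\|x_n^\delta-x_l^\delta\|+\beta(l)+\eta(l)
 \le4\tau\rho(l)+w_1^\kappa e(n)+2\eta(l).\qedhere
\]
\end{proof}

\section{Deterministic Case}\label{sec:det}

\begin{theorem}\label{thm:det}
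Under Assumption \ref{ass:x} and deterministic noise, $n_*$ is finite and
\[
 \|x_{n_*}^\delta-x\|\le(2\tau+1)\,W\,\big(\|x_{\no}-x\|+\rho(\no)\big),
 \qquad W=\min_{1\le\kappa\le k}\frac{w_2^\kappa}{1-w_1^\kappa}.
\]
\end{theorem}

\begin{proof}
For $l>\no$ we have $e(l)\le2\rho(l)$, strictly if $l>\no+1$. Hence
$b_k(\no+1)<1$ and $n_*\le\no+1$. If $n_*\le\no$, then \eqref{eq:path} and
$\eta\le\rho$ give $e(n_*)\le(4\tau+2)W\rho(\no)$. If $n_*=\no+1$, then
$e(n_*)\le2w_2\rho(\no)$, which is smaller. Finally,
$2\rho(\no)\le\beta(\no)+\rho(\no)$ by \eqref{eq:opt}.
\end{proof}

\begin{remark}
This implies \cite[Theorem 4.1]{Bau10a}, which has $2\tau+\frac32$ in place of
$2\tau+1$. The proof given there omits the case $n_*=\no+1$.
\end{remark}

\section{Stochastic Case}\label{sec:sto}

Late stops are governed by the following hypothesis. It is
\cite[eq.~(18)]{Bau10a}, where $p=C_3\exp(-\tau^2/4)$ with a constant
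$C_3>2\sqrt2$.

\begin{assumption}[Decorrelation]\label{ass:tau}
The index $n_*$ is almost surely finite, and for some $0<p<1$
\[
 \PP\{n_*=n\}\le p^{\,n-\no}\qquad\text{for all }n>\no .
\]
\end{assumption}

\begin{theorem}\label{thm:sto}
Let Assumptions \ref{ass:x} and \ref{ass:tau} hold, and let $k\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose $pw_2^2<1$, and choose an integer $r\ge2$ with
$\lambda:=w_2^2\,p^{1-1/r}<1$. Then
\[
 \E\|x_{n_*}^\delta-x\|^2\le
 \frac{w_2^2\,(4\tau+2\sqrt r)^2}{(1-w_1)^2(1-\lambda)}\;\rho(\no)^2 .
\]
\item[(b)] Suppose $p=C_3\exp(-\tau^2/4)$ with $C_3>2\sqrt2$, and
$\theta:=C_3\exp(-\tau^2/8)\,w_2<1$. Then
$\E\|x_{n_*}^\delta-x\|^2\le c_6\tau^2\rho(\no)^2$, where $c_6$ depends only on
$w_1$ and $w_2$. In particular, for every $c_5\ge1$,
\begin{equation}\label{eq:bauer}
 \E\|x_{n_*}^\delta-x\|^2\le
 c_5\Big(1+c_6\,e^{\tau^2/2}+\frac{c_5}{1-\theta}\Big)
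 \big(\|x_{\no}-x\|^2+\rho(\no)^2\big),
\end{equation}
which is the inequality of \cite[Theorem 5.7]{Bau10a}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\|\cdot\|_r$ be the norm of $L^r(\PP)$. We have
$\E\,\xi_i^{2r}=1\cdot3\cdots(2r-1)\,\delta^{2r}\le(r\delta^2)^r$ by the
inequality of arithmetic and geometric means. The triangle inequality in
\eqref{eq:svd} gives $\|\eta(n)^2\|_r\le r\rho(n)^2$, and so
$\|Y(n)\|_{2r}\le(4\tau+2\sqrt r)\rho(n)$.

Put $J=\max\{n_*-\no,0\}$. Then $\PP\{J=j\}\le p^j$ for all $j\ge0$, the case
$j=0$ being trivial. Lemma \ref{lem:path} with $\kappa=1$ gives
$(1-w_1)e(n_*)\le Y(\no+1+J)$. By H\"older's inequality and \eqref{eq:w2},
\begin{align*}
 (1-w_1)^2\,\E\,e(n_*)^2
 &\le\sum_{j\ge0}\|Y(\no+1+j)\|_{2r}^2\;\PP\{J=j\}^{1-1/r}\\
 &\le(4\tau+2\sqrt r)^2\,w_2^2\,\rho(\no)^2\sum_{j\ge0}\lambda^j .
\end{align*}

(b) Here $pw_2^2=\theta^2/C_3<\frac12$, so
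$\lambda\le\frac12(2w_2^2)^{1/r}\le\frac34$ for an $r$ that depends only on
$w_2$. Apply (a) and take $c_6=4w_2^2(4+2\sqrt r)^2/(1-w_1)^2$. Then
\eqref{eq:bauer} follows from $\tau^2\le e^{\tau^2/2}$.
\end{proof}

This completes the proofs. The next two remarks only compare our hypotheses
with those printed in \cite{Bau10a}.

\begin{remark}[The condition $\theta<1$]\label{rem:sign}
The proof in \cite{Bau10a} sums a geometric series of ratio $\theta$ and so
uses $\theta<1$, although eq.~(19) there asks only for $pw_2<1$. With that
weaker condition alone, \eqref{eq:bauer} is false: for $\theta$ slightly above
$1$ its right-hand side is negative, while all hypotheses can hold.

For an example take $\sigma_i=1/i$, $x=u_1$, $q_0=1$, $q=\frac12$, $k=1$ and
$\tau\ge2$. Then $\beta(n)=1/(1+2^n)$, and we may take $w_1=\frac23$, $w_2=2$.
If $n_*=n>\no$, then $4\tau\rho(n)\le e(n-1)+e(n)\le3\rho(n)+2\eta(n)$, so
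$\eta(n)\ge2\rho(n)$. An $L$-Lipschitz function of independent standard normal
variables exceeds its mean by $t$ with probability at most $\exp(-t^2/(2L^2))$
\cite[Theorem 5.6]{BLM13}. For $\eta(n)$ we have $L^2\le\delta^2/(4\alpha_n)$,
and the indices with $\alpha_n/4\le\sigma_i^2\le\alpha_n$ show that
$\rho(n)^2\ge\delta^2\alpha_n^{-3/2}/32$. Thus
$\PP\{n_*=n\}\le\exp(-2^{n/2}/16)$ for $n>\no$. Since $\no\to\infty$ as
$\delta\to0$, Assumption \ref{ass:tau} holds with any given $p$ for small
$\delta$ (for finiteness see Remark \ref{rem:finite}). Now, given
$C_3>2\sqrt2$, choose $\tau$ so that $\theta$ is slightly above $1$. Then
$\tau>2$ and $pw_2=\theta e^{-\tau^2/8}<1$.
\end{remark}

\begin{remark}[Finiteness of $n_*$]\label{rem:finite}
Finiteness is tacit in \cite{Bau10a}, as $x_{n_*}^\delta$ is otherwise
undefined. In the case treated there, $k=1$ and $\tau>1$, it is automatic.
Indeed, $n_*=\infty$ forces $4\tau\rho(n)\le2\rho(n)+2\eta(n)$ for $n>\no+1$,
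hence $\liminf_n\eta(n)^2/\rho(n)^2\ge(2\tau-1)^2$. By Fatou's lemma and
Markov's inequality this event has probability less than $1$. It is a tail
event of $(\xi_i)$, because $s_{n,i}\le1/\sigma_i$ and $\rho(n)\to\infty$. So
its probability is $0$.
\end{remark}

\section{Conclusion}

Both oracle inequalities follow from Lemma \ref{lem:path}. The deterministic
argument stays close to the original one, and the main saving is in the
stochastic case, where all levels $n_*\le\no$ are absorbed in the term $j=0$ of
one series. The proof of Theorem \ref{thm:sto} does not use the independence of
the $\xi_i$, so it also applies to centered colored Gaussian noise with
$\rho(n)^2=\E\,\eta(n)^2$. Moreover, \eqref{eq:opt} and monotonicity give
\[
 \rho(\no)^2\le\min_n\big(\beta(n)^2+\rho(n)^2\big)=\min_n\E\|x_n^\delta-x\|^2,
\]
so the theorem compares fast balancing with the best fixed level.

As in \cite{Bau10a}, decorrelation remains a hypothesis. We have not treated
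the supplementary Theorem 5.8 of that paper, which concerns a truncated rule
with a $\delta$-dependent threshold and is derived there from \cite{BP05}.

\end{document}
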